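\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\bR{\mathbb{R}}
\newcommand\sC{\mathcal{C}}
\newcommand\sT{\mathcal{T}}
\newcommand\sO{\mathcal{O}}
\newcommand\one{\mathbf{1}}
\newcommand\da{\downarrow}
\newcommand\ls{\langle}
\newcommand\rs{\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimality of the 1-norm among weighted 1-norms for sparse recovery:\\
a short proof by rearrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compliance measure rates how well a regularizer recovers a low-dimensional model from linear measurements. Traonmilin and Vaiter showed that, for sparse vectors, the 1-norm is the only weighted 1-norm that maximizes two such measures built on the restricted isometry property (RIP). Their proof computes the value of each measure at the 1-norm and then builds test vectors for its competitors. We give one short argument for both measures, which never computes these values. After a reordering of coordinates, a worst descent vector of the 1-norm lies in the interior of the descent set of any other weighted norm, and flattening it slightly makes it worse. We also reduce their volume theorem in dimension 3 to the inequality of arithmetic and geometric means. Finally, a second rearrangement gives optimality among all convex regularizers, including for the sharp RIP constant.
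\end{abstract}

\section{Introduction}
Let $\Sigma=\Sigma_k$ be the set of vectors of $\bR^n$ with at most $k\geq1$ non-zero entries. An unknown $x_0\in\Sigma$ is observed through
\begin{equation}
 y=Mx_0,
\end{equation}
with $M$ a matrix having fewer rows than columns. Given a regularizer $R$, it is estimated by
\begin{equation}\label{eq:min}
 x^*\in\arg\min_{Mx=y}R(x).
\end{equation}
The usual choice is $R=\|\cdot\|_1$, see \cite{FR}. Traonmilin and Vaiter \cite{TV} gave a precise sense in which this choice is the best one. The purpose of this note is to prove their theorems more simply.

\subsection{Best regularizer for the sparse model}
In \cite{TV}, a best regularizer is a maximizer of a score $A_\Sigma(R)$, called a compliance measure, which does not depend on $M$. The competitors are the normalized weighted $\ell^1$-norms
\begin{equation}
 \sC:=\Big\{\|\cdot\|_w:\ \|x\|_w=\sum_{i=1}^n w_i|x_i|,\ \ w_i>0,\ \ \max_i w_i=1\Big\}.
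\end{equation}
The $\ell^1$-norm corresponds to $w=\one:=(1,\dots,1)$.

We write $S(1)$ for the Euclidean unit sphere and $z_H$ for the vector that equals $z$ on the index set $H$ and vanishes elsewhere. The vector $z^\da$ lists $|z_1|,\dots,|z_n|$ in non-increasing order. A signed permutation is a map that permutes coordinates and changes some of their signs.

\subsection{Compliance measures}
Every measure considered here depends on $R$ through its descent vectors.

\begin{definition}[Descent vectors]
We set $\sT_R(x):=\{z: R(x+z)\leq R(x)\}$ and $\sT_R(\Sigma):=\bigcup_{x\in\Sigma}\sT_R(x)$. For $R=\|\cdot\|_w$, we abbreviate $\sT_R(\Sigma)$ to $\sT_w$.
\end{definition}

Program \eqref{eq:min} recovers all of $\Sigma$ exactly when $\ker M\cap\sT_R(\Sigma)=\{0\}$. For weighted norms, this is the classical null space property \cite{FR}, because $\sT_w$ is the closed cone
\begin{equation}\label{eq:cone}
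 \sT_w=\{z:\ \|z_{H^c}\|_w\leq\|z_H\|_w\ \text{ for some $H$ with } |H|=k\}.
\end{equation}
Indeed, $\|x+z\|_w-\|x\|_w\geq\|z_{H^c}\|_w-\|z_H\|_w$ whenever $x$ is supported in $H$, with equality for $x=-z_H$.

Two of the measures of \cite{TV}, for uniform and non-uniform recovery, use the surface measure $\vol$ on the sphere:
\begin{equation}
 A^U_\Sigma(R):=1-\frac{\vol(\sT_R(\Sigma)\cap S(1))}{\vol(S(1))},\qquad
 A^{NU}_\Sigma(R):=1-\sup_{x\in\Sigma}\frac{\vol(\sT_R(x)\cap S(1))}{\vol(S(1))}.
\end{equation}
They are maximized there for $n=3$ and $k=1$. The main results of \cite{TV}, for general $n$ and $k$, concern two measures $A_\Sigma^{RIP,nec}$ and $A_\Sigma^{RIP,suff}$ that we recall in Section~\ref{sec:RIP}. They come from the necessary RIP conditions of \cite{DG} and the sufficient RIP condition of \cite{TG}.

The proofs in \cite{TV} treat these two measures one after the other, with eleven auxiliary lemmas. They reduce to equality in \eqref{eq:cone}, split according to the size of the support, and build test vectors in two regimes of weights. The outcome is compared with the exact value at the $\ell^1$-norm, which rests on the extremal vectors of \cite{DG} in one case and on \cite[Theorem 4.1]{TG} in the other. Optimality was later extended to atomic norms \cite{TVG} and to coercive continuous convex functions \cite{TGV}, again with the help of the exact values.

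\subsection{Optimality results}
We prove the following statements.
\begin{enumerate}
 \item For $n=3$ and $k=1$, the $\ell^1$-norm is the only maximizer in $\sC$ of $A^U_\Sigma$ and of $A^{NU}_\Sigma$ (Theorem~\ref{th:3d}, which is \cite[Theorem 2.1]{TV}). The one result we quote is the classical formula for the area of a spherical triangle.
 \item For $n\geq2k$, the $\ell^1$-norm maximizes both RIP measures over $\sC$, and it is the only maximizer when $n>2k$ (Theorems~\ref{th:nec} and~\ref{th:suff}, which are \cite[Theorems 3.1 and 3.2]{TV}). Both theorems are proved from the definitions, through Lemma~\ref{lem:main}.
 \item The $\ell^1$-norm remains a maximizer among all convex functions, for both RIP measures and for the sharp RIP constant (Proposition~\ref{prop:convex}). The first two items do not depend on this one.
\end{enumerate}

\begin{remark}
The uniqueness statements of \cite{TV} include the case $n=2k$. This case has to be excluded: we show that both RIP measures are then constant on $\sC$.
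\end{remark}

\section{One-sparse vectors in dimension 3}\label{sec:3d}
Let $n=3$ and $k=1$. Instead of adding the areas of the descent cones, we measure their complement. It consists of eight congruent spherical triangles, so a single area has to be maximized. For non-uniform recovery no area is needed, since the descent cone at a coordinate of largest weight contains the corresponding cone of the $\ell^1$-norm.

\begin{theorem}\label{th:3d}
Let $n=3$ and $\Sigma=\Sigma_1$. Every $R\in\sC$ other than $\|\cdot\|_1$ satisfies
\begin{equation}
 A_\Sigma^U(R)<A_\Sigma^U(\|\cdot\|_1)\qquad\text{and}\qquad A_\Sigma^{NU}(R)<A_\Sigma^{NU}(\|\cdot\|_1).
\end{equation}
\end{theorem}

\section{RIP-based compliance measures}\label{sec:RIP}
Both RIP measures penalize descent vectors whose small entries carry much mass compared with their large entries. For an integer $s\geq1$ and a norm $N$ on $\bR^n$, we quantify this by
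\begin{equation}
 F_{s,N}(z):=\frac{N\big((0,\dots,0,z^\da_{s+1},\dots,z^\da_n)\big)}{\|(z^\da_1,\dots,z^\da_s)\|_2},\qquad z\neq0 .
\end{equation}
This function is continuous, and it is invariant under scaling and signed permutations. The whole comparison between regularizers is contained in the next lemma.

\begin{lemma}\label{lem:main}
Let $n>2k$ and $k\leq s<n$. Let $N$ be a norm that is strictly increasing in each coordinate on $[0,\infty)^n$. If the positive weights $w_i$ are not all equal, then
\begin{equation}
 \sup_{z\in\sT_w\setminus\{0\}}F_{s,N}(z)>\sup_{z\in\sT_\one\setminus\{0\}}F_{s,N}(z).
\end{equation}
\end{lemma}

It remains to write each measure in terms of some $F_{s,N}$. The two formulas below are the pointwise forms of \cite[Lemma 3.1 and Proposition 3.1]{TV}. We prove them again in the Annex.

\subsection{The measure given by necessary RIP conditions}\label{sec:nec}
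\begin{definition}[Restricted conditioning]
For a matrix $M$, let
\begin{equation}
 \gamma(M):=\frac{\sup_{x\in\Sigma_{2k}\cap S(1)}\|Mx\|_2^2}{\inf_{x\in\Sigma_{2k}\cap S(1)}\|Mx\|_2^2},
\end{equation}
with the value $+\infty$ when the denominator vanishes.
\end{definition}
With $\Pi_z$ the orthogonal projection onto $\bR z$, the first measure is
\begin{equation}
 A_\Sigma^{RIP,nec}(R):=\inf_{z\in\sT_R(\Sigma)\setminus\{0\}}\gamma(I-\Pi_z).
\end{equation}

\begin{lemma}\label{lem:nec}
For $n\geq2k$ and $z\neq0$, we have $\gamma(I-\Pi_z)=1+F_{2k,\|\cdot\|_2}(z)^{-2}$.
\end{lemma}

\begin{theorem}\label{th:nec}
Let $\Sigma=\Sigma_k$. If $n>2k$, then
\begin{equation}
 \arg\max_{R\in\sC}A_\Sigma^{RIP,nec}(R)=\{\|\cdot\|_1\}.
\end{equation}
If $n=2k$, then $A_\Sigma^{RIP,nec}(R)=+\infty$ for every $R\in\sC$.
\end{theorem}

\subsection{The measure given by sufficient RIP conditions}\label{sec:suff}
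Let $\|\cdot\|_\Sigma$ be the norm with unit ball $\conv(\Sigma\cap S(1))$, also called the $k$-support norm \cite{AFS}. The second measure is the admissible RIP constant of \cite[Eqs.\ (4)--(5)]{TG}:
\begin{equation}\label{eq:delta}
\begin{split}
 A_\Sigma^{RIP,suff}(R)&:=\inf_{z\in\sT_R(\Sigma)\setminus\{0\}}\delta_\Sigma(z),\\
 \delta_\Sigma(z)&:=\sup_{x\in\Sigma\setminus\{0\}}\frac{-\ls x,z\rs}{\|x\|_2\sqrt{\|x+z\|_\Sigma^2-\|x\|_2^2-2\ls x,z\rs}}.
\end{split}
\end{equation}

\begin{lemma}\label{lem:suff}
The norm $\|\cdot\|_\Sigma$ is strictly increasing in each coordinate on $[0,\infty)^n$. For $z\neq0$, we have $\delta_\Sigma(z)=\big(1+F_{k,\|\cdot\|_\Sigma}(z)^2\big)^{-1/2}$.
\end{lemma}

\begin{theorem}\label{th:suff}
Let $\Sigma=\Sigma_k$. If $n>2k$, then
\begin{equation}
 \arg\max_{R\in\sC}A_\Sigma^{RIP,suff}(R)=\{\|\cdot\|_1\}.
\end{equation}
If $n=2k$, then $A_\Sigma^{RIP,suff}(R)=1/\sqrt2$ for every $R\in\sC$.
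\end{theorem}

\subsection{Arbitrary convex regularizers}\label{sec:convex}
If uniqueness is not required, rearrangement applies to any convex function and needs no formula for the measure. It therefore also covers the sharp RIP constant
\begin{equation}
 \delta_\Sigma^{sharp}(R):=\inf_{z\in\sT_R(\Sigma)\setminus\{0\}}\ \inf_{M:\,Mz=0}\ \sup_{x\in\Sigma_{2k}\cap S(1)}\big|\|Mx\|_2^2-1\big|,
\end{equation}
for which the two previous measures were introduced as substitutes.

\begin{proposition}\label{prop:convex}
Let $n\geq2k$ and let $R:\bR^n\to\bR$ be convex. For each $z\in\sT_\one$, there is a signed permutation $P$ such that $Pz\in\sT_R(\Sigma)$. Consequently, $\|\cdot\|_1$ maximizes $A_\Sigma^{RIP,nec}$, $A_\Sigma^{RIP,suff}$ and $\delta_\Sigma^{sharp}$ among all such $R$.
\end{proposition}

For coercive $R$ and the first two measures, the consequence is due to Traonmilin, Gribonval and Vaiter \cite{TGV}. We take from them the idea of maximizing $R$ over the signed permutations of a sparse vector, which they apply to vectors with entries $0,\pm1$. We combine it with a standard fact on weak majorization \cite{MOA}, whose proof we include. We are not aware of an earlier proof for $\delta_\Sigma^{sharp}$.

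\section{Discussion and future work}
The optimality of the $\ell^1$-norm comes from symmetry: up to a signed permutation, each of its descent vectors is a descent vector of any convex competitor. Uniqueness in $\sC$ uses one more property of the two RIP measures, namely that flattening a worst descent vector strictly lowers its score. Neither step requires knowing this vector. In return, the argument does not give the optimal values for $n>2k$, for which we refer to \cite{DG,TV,TGV}.

We leave two questions open. The first is whether $\|\cdot\|_1$ is the only maximizer of $\delta_\Sigma^{sharp}$ in $\sC$ when $n>2k$. The second is whether it maximizes $A_\Sigma^U$ for all $n$ and $k$. Proposition~\ref{prop:convex} does not settle this, because $P$ depends on $z$ and several vectors may have the same image.

\section{Annex}
The proofs follow the order of the statements.

\subsection{Proofs for Section~\ref{sec:3d}}
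We use the following formula \cite{VOS}. Let $a_1,a_2,a_3\in[0,\infty)^3$ be linearly independent, with Euclidean lengths $l_1,l_2,l_3$. The cone they generate meets $S(1)$ in a triangle whose area $\Omega\in(0,\pi/2]$ satisfies
\begin{equation}\label{eq:solid}
 \tan\frac\Omega2=\frac{|\det(a_1,a_2,a_3)|}{l_1l_2l_3+\ls a_2,a_3\rs l_1+\ls a_1,a_3\rs l_2+\ls a_1,a_2\rs l_3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:3d}]
Let $R=\|\cdot\|_w\in\sC$, $\mu_i=1/w_i$ and $p=\mu_1\mu_2\mu_3$.

\emph{Uniform case.} By \eqref{eq:cone}, $z\notin\sT_w$ exactly when the numbers $w_i|z_i|$ satisfy the three strict triangle inequalities. In the positive orthant, this describes the interior of the cone generated by
\[
 a_1=(0,\mu_2,\mu_3),\qquad a_2=(\mu_1,0,\mu_3),\qquad a_3=(\mu_1,\mu_2,0).
\]
The eight orthants contribute equally, so $A^U_\Sigma(R)=8\Omega/4\pi$. The inequality of arithmetic and geometric means gives
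\[
 l_1l_2l_3=\prod_{i<j}\sqrt{\mu_i^2+\mu_j^2}\geq2\sqrt2\,p,
 \qquad
 \sum_i\mu_i^2l_i\geq3\,(p^2l_1l_2l_3)^{1/3}\geq3\sqrt2\,p .
\]
These are equalities when $w=\one$, and the first is strict otherwise. By \eqref{eq:solid},
\[
 \tan\frac\Omega2=\frac{2p}{l_1l_2l_3+\sum_i\mu_i^2l_i}\leq\frac{\sqrt2}{5},
\]
with equality if and only if $w=\one$.

\emph{Non-uniform case.} Let $K_i(w)=\{z:\sum_{j\neq i}w_j|z_j|\leq w_iz_i\}$ and $\lambda\geq0$. The set $\sT_R(-\lambda e_i)=-\sT_R(\lambda e_i)$ is contained in $K_i(w)$, and it agrees with $K_i(w)$ on $S(1)$ when $\lambda\geq1$. Hence
\[
 \sup_{x\in\Sigma}\vol(\sT_R(x)\cap S(1))=\max_i\vol(K_i(w)\cap S(1)).
\]
The three cones $K_i(\one)$ are congruent. Choose $i$ with $w_i=1$, so that $K_i(w)\supset K_i(\one)$. If some $w_j<1$, then $K_i(w)\setminus K_i(\one)$ contains a neighbourhood of $e_i+te_j$ for $1<t<1/w_j$. It therefore meets $S(1)$ in a set of positive area.
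\end{proof}

\subsection{Proofs for Section~\ref{sec:RIP}}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Write $F=F_{s,N}$. Permuting the weights does not change $\sup_{\sT_w\setminus\{0\}}F$. We may thus assume that $w_1\geq\dots\geq w_k$ are the $k$ largest weights and that $w_{k+1}$ is the \emph{smallest} one. In particular, $w_1>w_{k+1}$.

By compactness of $\sT_\one\cap S(1)$ and symmetry, $F$ attains its maximum over $\sT_\one\setminus\{0\}$ at some $z=z^\da$. This maximum is positive because $(n,1,\dots,1)\in\sT_\one$. Hence $z_{k+1}\geq z_{s+1}>0$. Moreover, $\sum_{i\leq k}z_i\geq\sum_{i>k}z_i$ by \eqref{eq:cone}, so $z$ is not constant, as $n>2k$. Now
\begin{equation}\label{eq:key}
\begin{split}
 \sum_{i\leq k}w_iz_i-\sum_{i>k}w_iz_i
 &=w_k\Big(\sum_{i\leq k}z_i-\sum_{i>k}z_i\Big)+\sum_{i=1}^n|w_i-w_k|\,z_i\\
 &\geq(w_1-w_{k+1})\,z_{k+1}>0,
\end{split}
\end{equation}
where we kept only the terms $i=1$ and $i=k+1$ of the last sum. By \eqref{eq:cone}, $z$ is an interior point of $\sT_w$. For small $t\in(0,1)$, we therefore have
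\[
 z':=(1-t)z+tz_s\one\in\sT_w .
\]
The vector $z'$ is positive and non-increasing, with $z_i'\leq z_i$ for $i\leq s$ and $z_i'\geq z_i$ for $i>s$. At least one of these inequalities is strict, since $z$ is not constant. Thus $F(z')>F(z)$.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:nec}}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
Normalize $\|z\|_2=1$, so that $\|(I-\Pi_z)x\|_2^2=1-\ls x,z\rs^2$ for $x\in S(1)$. On $\Sigma_{2k}\cap S(1)$, the minimum of $\ls x,z\rs^2$ is $0$, because some non-zero $2$-sparse vector is orthogonal to $z$. Its maximum is $h=\sum_{i\leq2k}(z^\da_i)^2$, by the Cauchy--Schwarz inequality. So $\gamma(I-\Pi_z)=1/(1-h)$, while $F_{2k,\|\cdot\|_2}(z)^2=(1-h)/h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
By Lemma~\ref{lem:nec}, $A_\Sigma^{RIP,nec}(\|\cdot\|_w)=1+(\sup_{\sT_w\setminus\{0\}}F)^{-2}$ with $F=F_{2k,\|\cdot\|_2}$. If $n>2k$, apply Lemma~\ref{lem:main}. If $n=2k$, then $F$ vanishes identically.
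\end{proof}

\subsubsection{Proofs for Section~\ref{sec:suff}}
The passage from \eqref{eq:split} below to the formula for $\delta_\Sigma$ follows \cite{TV}. We obtain \eqref{eq:split} by comparing two norms rather than by convex decompositions, and monotonicity comes out as a consequence.

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
By definition, $\|\cdot\|_\Sigma$ is the largest norm that is at most $1$ on $\Sigma\cap S(1)$. It is thus invariant under signed permutations, dominates $\|\cdot\|_2$, and equals $\|\cdot\|_2$ on $\Sigma$. For every index set $H$,
\begin{equation}\label{eq:split}
 \|v\|_\Sigma\geq\big(\|v_H\|_2^2+\|v_{H^c}\|_\Sigma^2\big)^{1/2},
\end{equation}
because the right-hand side is a norm equal to $1$ on $\Sigma\cap S(1)$. Taking $H=\{j\}$ shows that the convex function $v_j\mapsto\|v\|_\Sigma$ has its unique minimum at $0$. It is therefore strictly increasing on $[0,\infty)$.

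Now let $x\neq0$ be supported in $H$, with $|H|=k$. Applying \eqref{eq:split} to $x+z$ gives
\[
 \|x+z\|_\Sigma^2-\|x\|_2^2-2\ls x,z\rs\geq\|z_H\|_2^2+\|z_{H^c}\|_\Sigma^2>0 .
\]
Since $-\ls x,z\rs\leq\|x\|_2\|z_H\|_2$, the quotient in \eqref{eq:delta} is at most
\[
 \frac{\|z_H\|_2}{\big(\|z_H\|_2^2+\|z_{H^c}\|_\Sigma^2\big)^{1/2}} .
\]
This bound is largest when $H$ indexes $k$ largest moduli of $z$: that choice maximizes $\|z_H\|_2$ and, by symmetry and monotonicity, minimizes $\|z_{H^c}\|_\Sigma$. The bound then equals $(1+F_{k,\|\cdot\|_\Sigma}(z)^2)^{-1/2}$, and $x=-z_H$ attains it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:suff}]
By Lemma~\ref{lem:suff}, $A_\Sigma^{RIP,suff}(\|\cdot\|_w)=(1+\sup_{\sT_w\setminus\{0\}}F^2)^{-1/2}$ with $F=F_{k,\|\cdot\|_\Sigma}$. If $n>2k$, apply Lemma~\ref{lem:main}. If $n=2k$, the vector in the numerator of $F$ is $k$-sparse, so its norm is Euclidean and $F\leq1$. Equality holds at $\one$, which belongs to every $\sT_w$ (in \eqref{eq:cone}, let $H$ index $k$ largest weights).
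\end{proof}

\subsubsection{Proofs for Section~\ref{sec:convex}}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Let $H$ index $k$ largest moduli of $z$, and set $u=z_H$ and $v=z_{H^c}$. By \eqref{eq:cone}, $\|v\|_1\leq\|u\|_1$. Let $\sO\subset\Sigma$ be the finite orbit of $u$ under signed permutations. The first $k$ entries of $u^\da-v^\da$ are non-negative and the others are non-positive. So, for every $q\in\bR^n$,
\[
 \ls q^\da,u^\da-v^\da\rs\geq q_k^\da\,(\|u\|_1-\|v\|_1)\geq0 .
\]
With the rearrangement inequality, this gives
\[
 \ls q,v\rs\leq\ls q^\da,v^\da\rs\leq\ls q^\da,u^\da\rs=\max_{x\in\sO}\ls q,x\rs .
\]
Hence $v\in\conv\sO$, by separation. Let $x$ maximize $R$ on $\sO$, and write $x=-Pu$ with $P$ a signed permutation. Then $x+Pz=Pv\in\conv\sO$, so $R(x+Pz)\leq R(x)$ by convexity. That is, $Pz\in\sT_R(\Sigma)$.

Each of the three measures has the form $\inf_{z\in\sT_R(\Sigma)\setminus\{0\}}\varphi(z)$, with $\varphi$ invariant under signed permutations. Every value of $\varphi$ on $\sT_\one\setminus\{0\}$ is thus also taken on $\sT_R(\Sigma)\setminus\{0\}$, and the infimum for $R$ is at most the infimum for $\|\cdot\|_1$.
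\end{proof}

\end{document}
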